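```latex
\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\spn}{span}
\newcommand{\Os}{O^{*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{Locally Optimal Momentum Does Not Accelerate PCA\\ from a Random Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difference-of-convex algorithm for principal component analysis (PCA) is the power method, which takes about $\kappa$ iterations when the relative eigengap is $1/\kappa$. Its standard parameter-free momentum version is the locally optimal conjugate gradient method (LOCG, or LOBPCG for blocks). This method is widely expected to take about $\sqrt\kappa$ iterations, as the Lanczos method does. We prove that the expectation is false in the setting of PCA, with no preconditioner and a Gaussian starting vector. For every large $\kappa$ we construct a covariance matrix with relative gap at least $1/\kappa$ on which, with high probability, the iterates stay almost orthogonal to the leading eigenspace for $\Omega(\kappa)$ iterations. The result extends to every block size. The cause is the rotation that the iterates accumulate after leaving a saddle point. We prove that restarting LOCG after a fixed amount of rotation gives the gap-free Lanczos bound, up to logarithmic factors, on every covariance matrix.
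\end{abstract}

\section{Introduction}
For a large data matrix $X$, principal components are computed from products with the covariance matrix $A=X^\top X$, usually starting from a random vector. Up to logarithmic factors, the power method needs $1/\varepsilon$ products to capture a fraction $1-\varepsilon$ of the largest variance, and the Lanczos method needs $1/\sqrt\varepsilon$ \cite{kw,musco}. If the relative eigengap is $1/\kappa$, the counts become $\kappa$ and $\sqrt\kappa$ \cite{saad}. The square root is optimal \cite{simchowitz}.

Quan, Suykens and Patrinos \cite{quan} approach these methods through difference-of-convex (DC) duality. They identify simultaneous iteration with the difference-of-convex algorithm (DCA), and they observe that generic first-order methods can compete with Krylov solvers in experiments. This raises a basic question. Does momentum, chosen by the objective and with no knowledge of the spectrum, give DCA the speed of the Lanczos method?

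The canonical candidate maximizes the variance over the span of the DCA point and the last two iterates. It is Knyazev's LOBPCG \cite{knyazev} without a preconditioner, one of the most widely used eigensolvers \cite{knyazev17}. It stores a fixed number of vectors, has no parameters and is accelerated in practice, although proofs of acceleration have been missing \cite{epic,alimisis}. We show that for PCA from a random start no such proof can exist, and that a small change to the method makes one possible.

\paragraph{Contributions}
\begin{enumerate}
\item We prove that LOCG without a preconditioner, started from a Gaussian vector, can need $\Omega(\kappa)$ iterations with high probability just to obtain a nontrivial correlation with the leading eigenspace (Theorem~\ref{thm:main}). On the same input the Lanczos method needs $O(\sqrt\kappa\log\kappa)$ iterations and the power method $O(\kappa\log\kappa)$.
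\item We extend this lower bound to every block size (Corollary~\ref{cor:block}).
\item We give a restart rule, based on one scalar, under which LOCG reaches relative error $\varepsilon$ from a random start in $O(\varepsilon^{-1/2}\log^2(d/\varepsilon))$ iterations on every $d\times d$ covariance matrix (Theorem~\ref{thm:restart}).
\end{enumerate}

\paragraph{Related work}
The expected square-root rate of LOBPCG is stated in \cite[(5.5)]{knyazev}. The convergence factors proved in \cite{ovt,benner,shen} are local and have the form $1-\Theta(1/\kappa)$. Provably accelerated methods with short recurrences \cite{xu,epic,alimisis} use spectral information, and the last two also need a good starting point. We study the total number of iterations from a random start, including the time spent far from the solution.

Slow convergence of conjugate gradients with a wrong initial direction goes back to Crowder and Wolfe \cite{crowder}. Powell \cite{powell} explained why short steps persist in the Fletcher--Reeves method and proposed restarts. Our mechanism is related, but here the bad momentum has to be produced by the algorithm itself, from a random vector and without the freedom of choosing a preconditioner.

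Several tools are borrowed. The coefficients of one LOCG step are computed in \cite{benner,shen}. The quantities $K_j$ and $I_j$ in Appendix~\ref{app:phase2} are damped analogues of the integrals of the discrete Neumann system \cite{moser}. The idea that local orthogonality confines the spectrum of a three-term recurrence is Paige's \cite{paige}. We use it in the form of a chain sequence \cite{wall}, together with Szeg\H{o}'s lower bound on norms of monic polynomials \cite{szego}.

\section{Preliminaries}
\subsection{Notation}
Norms are Euclidean for vectors and spectral for matrices, and arithmetic is exact. For a symmetric matrix $A$, let $\rho(x)=\ip{x}{Ax}/\|x\|^2$, let $\lambda_1$ be the largest eigenvalue, and let $\Pi$ be the orthogonal projector onto its eigenspace. If $A\succeq0$, its \emph{relative gap} is $1-\lambda_2/\lambda_1$, where $\lambda_2$ is the largest eigenvalue different from $\lambda_1$. The \emph{spectral measure} of $x$ gives each eigenvalue the squared norm of the component of $x$ in its eigenspace. A \emph{Gaussian start} is a standard normal vector scaled to unit length.

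\subsection{DCA with locally optimal momentum}
For one component, DCA applied to variance maximization is the map $x\mapsto Ax/\|Ax\|$ \cite{quan}. LOCG replaces it by
\begin{equation}\tag{LOCG}\label{eq:locg}
x_{n+1}\in\arg\max\bigl\{\rho(x)\;:\;x\in\spn(Ax_n,x_n,x_{n-1}),\ \|x\|=1\bigr\},\qquad x_{-1}=0,
\end{equation}
with the sign chosen so that $\ip{x_n}{x_{n+1}}\ge0$. One iteration costs one new product with $A$. The iterates do not change if a multiple of the identity is added to $A$. In the block version with $s$ components, $W_{n+1}\in\mathbb R^{d\times s}$ consists of the $s$ leading Ritz vectors in the column space of $[AW_n,W_n,W_{n-1}]$.

We write
\[
\rho_n=\rho(x_n),\quad r_n=(A-\rho_n)x_n,\quad g_n=\|r_n\|,\quad \Delta_n=\rho_{n+1}-\rho_n,\quad \theta_n=\angle(x_n,x_{n+1}),
\]
as well as $c_n=\cos\theta_n$, $t_n=\tan\theta_n$ and $e_n=c_n\Delta_n$. Finally, let
\begin{gather*}
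U_n=\frac{t_n}{\Delta_n},\qquad D_n=1+t_{n-1}^2\Bigl(1+\frac{\Delta_n}{\Delta_{n-1}}\Bigr),\qquad q_n=\frac{c_{n-1}x_n-x_{n-1}}{\sin\theta_{n-1}},\\
P_n=\frac{g_n^2}{e_n},\qquad Q_n=\frac{g_n^2}{e_{n-1}D_n},\qquad S_n=c_nP_n+c_{n-1}Q_n .
\end{gather*}
For $n=0$, terms that involve the index $-1$ are omitted, so that $Q_0=0$.

\begin{proposition}[One step of LOCG]\label{prop:step}
Suppose $r_0,\dots,r_n\neq0$. Then the largest Ritz value in \eqref{eq:locg} is simple, $\Delta_n>0$, $0<\theta_n<\pi/2$, $r_{n+1}\perp r_n$, and
\begin{gather}
x_{n+1}=c_n(x_n+\Delta_nu_n),\qquad u_n=\frac{r_n}{g_n^2}+\frac{U_{n-1}}{D_n}q_n,\qquad U_n^2=\|u_n\|^2=\frac1{g_n^2}+\frac{U_{n-1}^2}{D_n^2},\label{eq:U}\\
(A-\rho_n+S_n)x_n=P_nx_{n+1}+Q_nx_{n-1},\label{eq:rec}\\
S_n=\frac{g_n^2}{\Delta_n}+\frac{g_n^2}{\Delta_{n-1}D_n}=\rho_{n+1}-\rho(r_n).\label{eq:S}
\end{gather}
If moreover $t_{n-1},t_n\le1/2$, then
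\begin{equation}\label{eq:D}
0\le\log D_n\le 2t_{n-1}^2+t_n^2 .
\end{equation}
\end{proposition}

The number $U_n$ is the amount of rotation that the method spends per unit of variance gained. By \eqref{eq:U}, one small residual makes it large. By \eqref{eq:D}, it then stays large until $\sum_jt_j^2$ reaches a constant. All proofs are in Appendix~\ref{app:proofs}.

\section{Stagnation from a random start}
\subsection{The lower bound}
\begin{theorem}[LOCG is not accelerated]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. For every $\kappa\ge C$ and every $d\ge\kappa^{C\log\kappa}$ there is a positive semidefinite $A\in\mathbb R^{d\times d}$ with relative gap at least $1/\kappa$ such that, with probability at least $1-1/d$, a Gaussian start satisfies $\|\Pi x_0\|\ge\kappa^{-C}$ and the iterates of \eqref{eq:locg} satisfy
\[
\|\Pi x_n\|<\frac1\kappa\quad\text{and}\quad\rho_n<\Bigl(1-\frac1\kappa\Bigr)\lambda_1\qquad\text{for all } n\le c\kappa .
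\]
\end{theorem}

Since $\|\Pi x_0\|\ge\kappa^{-C}$, the classical bounds \cite{saad} show that the Lanczos method reaches $\|\Pi x\|\ge0.99$ from the same start in $O(\sqrt\kappa\log\kappa)$ iterations. The theorem rules out every bound of the form $\kappa^{1-\alpha}\,\mathrm{polylog}(d)$ with $\alpha>0$ for LOCG. Taking $\varepsilon=1/\kappa$, it also rules out every gap-free bound $\varepsilon^{\alpha-1}\,\mathrm{polylog}(d)$. With $X=A^{1/2}$ it applies equally to the kernel matrix $XX^\top$.

\begin{corollary}[Every block size]\label{cor:block}
Fix $\kappa\ge C$ and $s\ge1$, and run the block method on the matrix of Theorem~\ref{thm:main} from a $d\times s$ standard normal matrix. With probability tending to one as $d\to\infty$, every unit vector $x$ in the column space of any $W_n$ with $n\le c\kappa$ satisfies $\|\Pi x\|<1/\kappa$ and $\rho(x)<(1-1/\kappa)\lambda_1$.
\end{corollary}

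\subsection{The hard instance}\label{sec:instance}
We first construct a matrix of size $O(\kappa)$ with simple eigenvalues and a set of bad starting vectors. Multiplicities will then make these starting vectors typical. The spectrum is shifted so that the method stagnates at level $0$.

\paragraph{Parameters}
We fix three absolute constants, in this order: a small angle $\vartheta=\pi/(2k)$ with $k\in\mathbb N$, a large $b\ge1000$, and a large $M$. The parameter $L$, which will be proportional to $\kappa$, tends to infinity. Put
\[
D=\frac1{\cos2\vartheta},\qquad \tau=L^{-M},\qquad n_0=\Bigl\lceil\frac{4M\log L}{\log D}\Bigr\rceil,\qquad \eta=b^{-4n_0}.
\]
Thus $D^{-n_0}\le\tau^4$ and $\eta\ge L^{-O(1)}$. We write $\Os(z)$ for a quantity whose norm is at most $L^{C'}z$ for large $L$, where $C'$ depends neither on $M$ nor on the iteration index. Only finitely many such exponents occur, and $M$ is chosen much larger than all of them.

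\paragraph{The core}
Let $\Phi_i$ be the polynomial with $\Phi_i(2\cos\varphi)=\sin((i+1)\varphi)/\sin\varphi$. Let $N$ be the least odd multiple of $k$ with $N\ge2n_0+2$, and let $\mu_j=2\cos(j\pi/N)$ for $0<j<N$. The measure $\nu_c$ gives the \emph{node} $\mu_j-2\cos\vartheta$ the mass
\[
\frac2N\sin^2\frac{j\pi}N\cdot D^{-1}\Bigl(1+(1-D^{-1})\sum_{i=0}^{n_0}D^{-i}\Phi_{2i}(\mu_j)\Bigr),
\]
which is positive for large $L$ by Fact~\ref{fact:cheb}. It also gives the mass $(1-D^{-1})^2/2$ to each of the two points
\[
\lambda_\pm=\pm(D^{1/2}+D^{-1/2})-2\cos\vartheta .
\]
The point $F\coloneqq\lambda_+=\vartheta^2+O(\vartheta^4)$ will be the largest eigenvalue. It exceeds every node by at least the constant $\gamma\coloneqq D^{1/2}+D^{-1/2}-2>0$. Since $\vartheta$ is an odd multiple of $\pi/(2N)$, the nodes are at distance $\Omega(N^{-2})$ from each other and from $0$.

\paragraph{The bulk}
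Let $\omega$ be the arcsine probability measure on $[-L,-b]$. Let $\nu_b$ be the Gauss quadrature measure with $\lceil L\rceil$ points for $D^{n_0-1}(|\lambda|+4)^{-2(n_0+1)}\,d\omega(\lambda)$.

\paragraph{The saddle point}
Let $J$ be the diagonal matrix whose eigenvalues are the atoms of $\nu_c+\nu_b$, acting on a space $\mathcal H$. Let $h\in\mathcal H$ have positive entries and spectral measure $(D/\sin\vartheta)(\lambda^{-4}\nu_c+\nu_b)$. On $\mathbb R^2\oplus\mathcal H$ define
\begin{equation}\label{eq:inst}
A=\eta B\oplus J,\qquad B=\begin{pmatrix}0&1\\1&-2\cot2\vartheta-\ip{h}{J^3h}\end{pmatrix},\qquad x^\circ=(1,0)\oplus\eta^{3/2}h .
\end{equation}
Here $h$, $J$ and $B$ are $\Os(1)$. A unit vector $x_0$ is \emph{admissible} if $x_0=\Gamma x^\circ$, where $\Gamma$ is a function of $A$ with $\|\Gamma-I\|\le\eta$.

\subsection{The two phases}
In the first $n_0=O(\log L)$ iterations the bulk is negligible, and LOCG follows a Chebyshev recurrence. The iterates turn around the plane $\mathbb R^2$ by the angle $\vartheta$ per step, while the residual concentrates on $\lambda_\pm$. Let $w_n$ be the component of $Ax_n$ in $\mathcal H$, with core part $w_n^c$ and bulk part $w_n^b$. Let $G_n^2=\eta D^n\sin\vartheta$.

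\begin{proposition}[Momentum builds up]\label{prop:phase1}
For the matrix \eqref{eq:inst} and an admissible start, the following hold as $L\to\infty$.
\begin{enumerate}
\item[(a)] For $n<n_0$, uniformly, $\theta_n=\vartheta+o(1)$, $\Delta_n=(1+o(1))\eta D^n\tan\vartheta$ and $P_0\cdots P_n=(1+o(1))\eta/\sin\vartheta$. For $n\le n_0$ we have $0<g_n\le2G_n$.
\item[(b)] For $n\in\{n_0-1,n_0\}$, the coordinates of $w_n$ at $\lambda_\pm$ are $(\pm1)^{n-1}(2^{-1/2}+o(1))G_n$, and its component at the nodes is $\Os(\tau^2G_n)$. Moreover, $\|w_n^b\|^2\le2G_n^2$ and $\ip{w_n^b}{|J|^{-1}w_n^b}=o(G_n^2)$.
\end{enumerate}
\end{proposition}

At time $n_0$ the bulk enters the residual, and we no longer have a formula for the iterates. Three estimates replace it. First, an almost conserved quantity forces the leading coordinate of $x_n$ to be nearly constant along every short arc of the trajectory. Second, the bulk must not blow up, and this forces the step sizes to be of order $1/L$ and to vary slowly. Third, with such step sizes the leading coordinate can be nearly constant only if $t_n^2$ is typically $O(1/L)$. So $U_n$ stays large for $\Omega(L)$ steps.

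\begin{proposition}[Momentum persists]\label{prop:phase2}
For the matrix \eqref{eq:inst}, an admissible start and large $L$, we have $r_n\ne0$, $\rho_n\le\tau$ and $F\|\Pi x_n\|^2\le2\tau$ for all $n_0\le n\le n_0+L/(9b)$.
\end{proposition}

\section{Restarting after a fixed rotation}
In the hard instance, the iterates travel through a large total angle without discarding their momentum. Algorithm~\ref{alg:restart} prevents this. It uses no spectral information and no additional products with $A$.

\begin{algorithm}[h]
\caption{LOCG with rotation restarts}\label{alg:restart}
\begin{algorithmic}[1]
\Require Matrix $A\succeq0$, unit vector $x$
\State $x^-\gets0$, $T\gets0$
\Repeat
\State $\hat x\gets$ unit maximizer of $\rho$ on $\spn(Ax,x,x^-)$ with $\ip{x}{\hat x}\ge0$; \quad $t\gets\tan\angle(x,\hat x)$
\If{$T+t<1/2$}
\State $x^-\gets x$, \ $x\gets\hat x$, \ $T\gets T+t$
\Else
\State rotate $x$ towards $\hat x$ by the angle $\arctan(1/2-T)$; \quad $x^-\gets0$, \ $T\gets0$
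\EndIf
\Until{convergence}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global acceleration]\label{thm:restart}
Let $A\succeq0$ and $0<\varepsilon<1/2$, and let $x_0$ be a unit vector with $\xi=\|\Pi x_0\|>0$. Algorithm~\ref{alg:restart} reaches $\rho(x)\ge(1-\varepsilon)\lambda_1$ within
$O\bigl(\varepsilon^{-1/2}\log^2(1/(\varepsilon\xi))\bigr)$ iterations, with an absolute implied constant.
\end{theorem}

A Gaussian start has $\xi\ge\alpha/\sqrt d$ with probability at least $1-\alpha$. The resulting bound is optimal up to logarithmic factors \cite{simchowitz}. On the instance of Theorem~\ref{thm:main}, the restarts reduce the number of iterations from $\Omega(\kappa)$ to $O(\sqrt\kappa\log^2\kappa)$.

\section{Limitations}
The lower bound is for worst-case matrices, and its constants are far too large for the instance to be observed in floating-point arithmetic. It does not contradict the good performance of LOBPCG in practice. The random-start statement uses quasi-polynomial dimension and repeated eigenvalues, including the largest one. For blocks we give no bound on the dimension. The theorem concerns the time needed to approach the leading eigenspace, and says nothing about the asymptotic rate close to it. Theorem~\ref{thm:restart} is proved for one component only.

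\section{Conclusion and future outlook}
Choosing the momentum of DCA optimally at each step does not accelerate PCA in the worst case, even from a random start. Restarting after a fixed rotation does. Natural next questions are whether stagnation from a random start occurs in polynomial dimension with a simple leading eigenvalue, and whether rotation restarts accelerate the block method.

\appendix
\section{Facts on orthogonal polynomials}

\begin{fact}[Chebyshev polynomials, \cite{szego}]\label{fact:cheb}
We have $\Phi_{-1}=0$, $\Phi_0=1$, $\Phi_{i+1}(\mu)=\mu\Phi_i(\mu)-\Phi_{i-1}(\mu)$ and $\Phi_n^2=\sum_{i=0}^n\Phi_{2i}$. Moreover, $\Phi_i(z+z^{-1})=(z^{i+1}-z^{-i-1})/(z-z^{-1})$, and $|\Phi_i|\le i+1$ on $[-2,2]$. The polynomials $\Phi_0,\dots,\Phi_{N-2}$ are orthonormal for the masses $\frac2N\sin^2\frac{j\pi}N$ at the points $\mu_j$. For $0<z<1$,
\[
\sum_{i\ge0}z^i\Phi_{2i}(2\cos\varphi)=\frac{1+z}{1-2z\cos2\varphi+z^2}\ge\frac12 .
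\]
\end{fact}

\begin{fact}[Arcsine measure, \cite{ransford}]\label{fact:pot}
Let $\ell=(L-b)/4$. Then $\int\log|\lambda-z|\,d\omega\ge\log\ell$ for every $z\in\mathbb C$. For fixed $b$ we have $\int\log(|\lambda|+4)\,d\omega=\log\ell+O(L^{-1/2})$ and $\int|\lambda|^{-1}d\omega=(bL)^{-1/2}$.
\end{fact}

\begin{fact}[Gauss quadrature, \cite{szego}]\label{fact:gauss}
Consider a finite measure with density at least $a>0$ with respect to $\omega$. Its $n$-point Gauss rule has its points in $(-L,-b)$ and is exact up to degree $2n-1$. Its weights are at least $a/(2n)$, since they are values of the Christoffel function, which is monotone in the measure.
\end{fact}

\section{Missing proofs}\label{app:proofs}
\subsection{Proof of Proposition~\ref{prop:step}}
\begin{proof}
We use induction on $n$. Let $n\ge1$. As $x_n$ is a Ritz vector, $r_n$ is orthogonal to $x_n$, $x_{n-1}$ and $Ax_{n-1}$, hence also to $r_{n-1}$. So $(x_n,r_n/g_n,q_n)$ is an orthonormal basis of the trial space. Insert $x_{n-1}=c_{n-1}x_n-\sin\theta_{n-1}\,q_n$ into the identities $\ip{r_n}{(A-\rho_n)x_{n-1}}=0$ and $\ip{x_{n-1}}{(A-\rho_n)x_{n-1}}=-\Delta_{n-1}$. This shows that the matrix of $A-\rho_n$ in that basis is
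\begin{equation}\label{eq:tri}
\begin{pmatrix}0&g_n&0\\ g_n&\rho(r_n)-\rho_n&g_n/t_{n-1}\\0&g_n/t_{n-1}&-\Delta_{n-1}/\sin^2\theta_{n-1}\end{pmatrix}.
\end{equation}
For $n=0$ only the leading $2\times2$ block is present. The matrix is unreduced tridiagonal, so its largest eigenvalue $\Delta_n$ is simple and positive. By the first and third rows, the eigenvector is $(1,\ \Delta_n/g_n,\ \Delta_nU_{n-1}/D_n)$. This gives \eqref{eq:U}, and the second row gives \eqref{eq:S}. Solving \eqref{eq:U} for $r_n$ gives \eqref{eq:rec}.

Finally, $U_{n-1}\le D_nU_n$ gives $D_n=1+t_{n-1}^2+t_{n-1}U_{n-1}\Delta_n\le1+t_{n-1}^2+D_nt_{n-1}t_n$. Hence $\log D_n\le t_{n-1}^2+2t_{n-1}t_n$, which implies \eqref{eq:D}.
\end{proof}

By \eqref{eq:rec}, the iterates have the form
\begin{equation}\label{eq:poly}
x_n=\frac{\pi_n(A)x_0}{P_0\cdots P_{n-1}},\qquad \pi_0=1,\qquad\pi_{n+1}=(\lambda-\rho_n+S_n)\pi_n-Q_nP_{n-1}\pi_{n-1},
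\end{equation}
where $\pi_n$ is monic of degree $n$.

\subsection{Proof of Proposition~\ref{prop:phase1}}
\begin{proof}
\emph{The reference trajectory.} Write $\mu=\lambda+2\cos\vartheta$, and let $0\le i\le n_0$. By Fact~\ref{fact:cheb}, the points $\lambda_\pm$ contribute $(1-D^{-1})(D^i-D^{-i-1})$ to $\int\Phi_{2i}(\mu)\,d\nu_c$. The nodes contribute $(1-D^{-1})D^{-i-1}$, plus $D^{-1}$ if $i=0$. The integral is therefore $1$ for $i=0$ and $D^i-D^{i-1}$ otherwise. Since $\nu_c$ is symmetric in $\mu$,
\[
\int\Phi_n(\mu)^2d\nu_c=D^n,\qquad\int\mu\,\Phi_n(\mu)^2d\nu_c=0\qquad(0\le n\le n_0).
\]
Let $f$ be the positive unit core vector with spectral measure $\nu_c$. Put $w_n^\circ=G_1\Phi_{n-1}(J+2\cos\vartheta)f$ and $\Delta_n^\circ=\eta D^n\tan\vartheta$. Then $w_0^\circ=0$, and for $1\le n\le n_0$,
\begin{equation}\label{eq:ref}
\|w_n^\circ\|^2=G_n^2=\Delta_n^\circ\cos\vartheta,\qquad\rho(w_n^\circ)=-2\cos\vartheta,\qquad(J+2\cos\vartheta)w_n^\circ=w^\circ_{n+1}+w^\circ_{n-1}.
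\end{equation}
Let $E_n$ be the maximum of $\|w_j^c-w_j^\circ\|/G_j$ over $j\le n$ and of $|\theta_j-\vartheta|$ and $|\Delta_j/\Delta_j^\circ-1|$ over $j<n$.

\emph{The first step.} We have $\rho_0=\Os(\eta^2)$ and
\[
r_0=\eta\bigl((0,1)+\Os(\eta)\bigr)\oplus\eta^{3/2}\bigl(Jh+\Os(\eta)\bigr).
\]
By the choice of $B_{22}$, the matrix of $A-\rho_0$ in the basis $(x_0,r_0/g_0)$ is $\eta\bigl(\begin{smallmatrix}0&1\\1&-2\cot2\vartheta\end{smallmatrix}\bigr)+\Os(\eta^2)$. The first term has leading eigenvalue $\eta\tan\vartheta$ and eigenvector $(\cos\vartheta,\sin\vartheta)$. The core part of $\sqrt\eta\sin\vartheta\,J^2h$ is $G_1f$. Hence $E_1=\Os(\eta)$ and $P_0=g_0/\sin\theta_0=(1+\Os(\eta))\eta/\sin\vartheta$.

\emph{Later steps.} Let $1\le n<n_0$ and put
\[
\delta_n=\frac{\eta\|B\|+|\rho_n|+\Delta_n^\circ}{G_n}+\frac{\ip{w_n^b}{|J|w_n^b}}{G_n^2}.
\]
Suppose that $z=E_n+\delta_n$ is small. In this paragraph, implied constants depend only on $\vartheta$. Outside the bulk, $A$ has norm at most $5$ and $r_n=w_n^c+O(\eta\|B\|+|\rho_n|)$. On the bulk, $r_n=(I-\rho_nJ^{-1})w_n^b$. So \eqref{eq:ref} gives $g_n^2=(1+O(z))G_n^2$ and $\rho_n-\rho(r_n)=2\cos\vartheta+O(z)$. By \eqref{eq:S}, $\Delta_n$ is the positive root of
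\[
\frac{g_n^2}{\Delta}+\frac{g_n^2}{(1+t_{n-1}^2)\Delta_{n-1}+t_{n-1}^2\Delta}-\Delta=\rho_n-\rho(r_n),
\]
and the left side is strictly decreasing. In the variable $u=\Delta/\Delta_n^\circ\in[1/2,2]$, the equation reads
\[
\frac1u+\frac{D}{1+(1+Du)\tan^2\vartheta}=2+O(z).
\]
Since $1+(1+D)\tan^2\vartheta=D$, its root is $1+O(z)$. It follows that $D_n=D+O(z)$. By \eqref{eq:U},
\[
t_n^2=\frac{\Delta_n^2}{g_n^2}+\Bigl(\frac{t_{n-1}\Delta_n}{\Delta_{n-1}D_n}\Bigr)^2=\tan^2\vartheta+O(z).
\]
Thus $P_n,Q_n=1+O(z)$ and $S_n=2\cos\vartheta+O(z)$. The vectors $w_n^c$ satisfy \eqref{eq:rec} exactly. Comparing with \eqref{eq:ref}, we obtain a constant $C_\vartheta\ge1$ such that
\begin{equation}\label{eq:lip}
E_{n+1}\le C_\vartheta(E_n+\delta_n).
\end{equation}
We take $b\ge2C_\vartheta D$.

\emph{Closing the induction.} Let $1\le n\le n_0$, and suppose $E_j+\delta_j\le L^{-1/3}$ for $1\le j<n$. As $n_0=O(\log L)$, we have $P_0\cdots P_{n-1}=(1+o(1))\eta/\sin\vartheta$. We also have $|S_j-\rho_j|\le3$ and $Q_jP_{j-1}\le2$ for $j<n$, so \eqref{eq:poly} gives $|\pi_n(\lambda)|\le(|\lambda|+4)^n$. For $i\in\{-1,0,1\}$, the function $|\lambda|^{2+i}\pi_n^2$ is a polynomial on $[-L,-b]$, and the quadrature is exact for it. Therefore
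\begin{equation}\label{eq:bulk}
\ip{w_n^b}{|J|^iw_n^b}\le2G_{n_0}^2\int|\lambda|^i(|\lambda|+4)^{-2(n_0-n)}d\omega .
\end{equation}
For $n<n_0$, Fact~\ref{fact:pot} now gives
\[
\delta_n\le\Os\bigl(\sqrt\eta\,D^{n_0/2}\bigr)+2D\,(D/b^2)^{n_0-1-n}(bL)^{-1/2}.
\]
We have $C_\vartheta D/b^2\le1/2$ and $C_\vartheta^{n_0}\sqrt\eta\,D^{n_0/2}\le\tau$. So \eqref{eq:lip} yields $E_n\le C_\vartheta^{n}E_1+\sum_{j<n}C_\vartheta^{n-j}\delta_j=O(L^{-1/2})$, uniformly in $n$. This closes the induction and proves (a); the bound on $g_{n_0}$ uses \eqref{eq:bulk} with $i=0$.

\emph{Part (b).} The bulk estimates follow from \eqref{eq:bulk}. The coordinates at $\lambda_\pm$ follow from $E_{n_0}=o(1)$ and the formula for $\Phi_{n-1}(z+z^{-1})$ with $z=\pm D^{1/2}$. At a node, the transfer matrices of \eqref{eq:rec} for $1\le n<n_0$ differ by $O(L^{-1/2})$ from $\bigl(\begin{smallmatrix}\mu_j&-1\\1&0\end{smallmatrix}\bigr)$, whose first $n_0$ powers have norm $O(n_0)$. Their products thus have norm at most $O(n_0)(1+O(n_0L^{-1/2}))^{n_0}=O(n_0)$. So the component of $w_n$ at the nodes is $O(n_0G_1)=\Os(\tau^2G_{n_0})$.
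\end{proof}

\subsection{Proof of Proposition~\ref{prop:phase2}}\label{app:phase2}
\begin{proof}
Put $\rho_*=\rho_{n_0}$. By Proposition~\ref{prop:phase1}, $\rho_*=(1+o(1))\eta D^{n_0}\tan\vartheta/(D-1)$. Hence $\rho_*$ is comparable to $G_{n_0}^2$, and
\begin{equation}\label{eq:start}
\rho_*\le\tau^4,\qquad\eta\|B\|=\Os(\tau^4\rho_*),\qquad U_{n_0-1}\rho_*=\frac{1+o(1)}{\sin2\vartheta}\ge\frac1{2\vartheta}.
\end{equation}
Let $\Lambda$ be the set of nodes that are at least $-1/10$, and let $x^\Lambda$ denote the component of $x$ at these nodes. Let $\mathcal M$ be the span of the eigenvectors of $J$ with eigenvalues outside $\Lambda$. These eigenvalues are $F$ and those below $-1/10$. Let $v_j$ be the component of $Ax_j$ in $\mathcal M$, and let $\xi_j$ be the coordinate of $x_j$ at $F$.

For $n_0\le n\le n_0+L/(9b)$, we assume that $r_0,\dots,r_{n-1}\neq0$ and
\begin{equation}\tag{$H_n$}\label{eq:H}
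\max_{n_0-1\le j<n}t_j\le20\vartheta,\qquad\sum_{j=n_0-1}^{n-1}t_j^2\le\frac1{10},\qquad\max_{n_0-1\le j\le n}\|x_j^\Lambda\|\le\tau\sqrt{\rho_*}.
\end{equation}
Proposition~\ref{prop:phase1} gives $(H_{n_0})$. From \eqref{eq:H} we derive the claims of the proposition at time $n$, as well as $(H_{n+1})$.

\medskip\noindent\textbf{Step 1: the next step is short.}
By \eqref{eq:D}, $D_{n_0}\cdots D_{n-1}\le3/2$. So \eqref{eq:U} and \eqref{eq:start} give
\begin{equation}\label{eq:Ulow}
U_j\rho_*\ge\frac1{4\vartheta}\qquad(n_0-1\le j<n).
\end{equation}
Thus $\Delta_j=t_j/U_j\le\rho_*$ for these $j$, and $\rho_*\le\rho_j\le L\rho_*\le\tau$ for $n_0\le j\le n$. For the latter $j$,
\begin{equation}\label{eq:energy}
\rho_j=F\xi_j^2-\sigma_j+\Os(\tau^2\rho_*),
\end{equation}
where $-\sigma_j\le0$ is the contribution of the eigenvalues below $-1/10$. Hence $g_j^2\ge(F-\rho_j)^2\xi_j^2\ge F\rho_*/2$, and in particular $r_n\ne0$. By \eqref{eq:S}, $g_j^2\le S_j\Delta_j\le2L\Delta_j$. Together with \eqref{eq:Ulow}, or with Proposition~\ref{prop:phase1} if $n=n_0$, this gives $1/t_{n-1}=\Os(1)$.

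Consider $\tilde u=r_n/g_n^2+c_{n-1}^2U_{n-1}q_n$, which is orthogonal to $x_n$. By \eqref{eq:tri}, \eqref{eq:S} and $D_n\ge c_{n-1}^{-2}$,
\[
\ip{x_n}{A\tilde u}=1,\qquad\ip{\tilde u}{(A-\rho_n)\tilde u}=\frac{\rho(r_n)-\rho_n}{g_n^2}+\frac{c_{n-1}^2}{\Delta_{n-1}}\ge-\frac1{\Delta_n}.
\]
Since $1/t_{n-1}$ and $1/(g_n^2U_{n-1})$ are $\Os(1)$, every unit vector in $\spn(x_n,\tilde u)$ has $\Lambda$-component $\Os(\tau\sqrt{\rho_*})$. One of these vectors has no component at $F$. Its Rayleigh quotient is at most $\eta\|B\|+\Os(\tau^2\rho_*)<\rho_n/2$. So $A-\rho_n/2$ is indefinite on this plane, and its determinant there is negative. This means
\[
\frac1{\Delta_n}\ge\frac{\rho_n}2\|\tilde u\|^2-\frac2{\rho_n}\ge\frac{\rho_nU_{n-1}^2}3,
\]
where we used $\|\tilde u\|\ge c_{n-1}^2U_{n-1}$ and \eqref{eq:Ulow}. Therefore $U_{n-1}\Delta_n\le12\vartheta$ and $\Delta_n\le\rho_*$. By \eqref{eq:U}, $t_n\le20\vartheta$. By \eqref{eq:D}, $D_{n_0}\cdots D_n\le3/2$.

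We now know that $g_j^2$ and $e_j$ are within a factor $\Os(1)$ of $\rho_*$ for $n_0-1\le j\le n$. So \eqref{eq:rec} gives $x_{n+1}^\Lambda=\Os(\tau\sqrt{\rho_*})$. For $n_0-1\le j\le n+1$ we then have $r_j-v_j=\Os(\tau\sqrt{\rho_*})$ and, using \eqref{eq:rec} for the last index, $v_j=\Os(\sqrt{\rho_*})$. Consecutive residuals are orthogonal. Hence, for $n_0\le j\le n$,
\begin{equation}\label{eq:local}
\|v_j\|^2=g_j^2+\Os(\tau\rho_*),\qquad\ip{v_j}{v_{j\pm1}}=\Os(\tau\rho_*),\qquad\frac{U_jD_j}{U_{j-1}}=1+\Os(\tau).
\end{equation}
The last estimate follows from \eqref{eq:U}, since $1/(g_jU_{j-1})^2=\Os(\rho_*)$.

\medskip\noindent\textbf{Step 2: an almost conserved quantity.}
Let $L'=L+b$ and fix $\lambda\in\Lambda\cup\{-L'\}$. On $\mathcal M$, the form $[u,u']=\ip{u}{(J-\lambda)^{-1}u'}$ has norm $\Os(1)$. Define
\[
m_j=[v_j,v_j],\qquad y_j=\frac{[v_j,v_{j+1}]}{e_j},\qquad K_j=\frac{m_jm_{j+1}}{e_j^2}-y_j^2+y_j .
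\]
Then $m_j=\Os(\rho_*)$ and $y_j,K_j=\Os(1)$. For $n_0\le j\le n$, equation \eqref{eq:rec} gives
\begin{equation}\label{eq:recM}
\frac{(J-\lambda)v_j}{g_j^2}=v^++v^-+\alpha_jv_j,\qquad v^+=\frac{v_{j+1}}{e_j},\quad v^-=\frac{v_{j-1}}{e_{j-1}D_j},\quad\alpha_j=\frac{\rho_j-S_j-\lambda}{g_j^2}.
\end{equation}
Pair \eqref{eq:recM} in the form $[\cdot,\cdot]$ first with $v_j$ and then with $m_j(v^+-v^-)$. By \eqref{eq:local},
\begin{gather}
y_j+y_{j-1}/D_j+\alpha_jm_j=1+\Os(\tau),\label{eq:pair}\\
m_j[v^+,v^+]-m_j[v^-,v^-]+\alpha_jm_j(y_j-y_{j-1}/D_j)=\Os(\tau).\notag
\end{gather}
Eliminating $\alpha_jm_j$, we obtain
\begin{equation}\label{eq:K}
D_j^2K_j=K_{j-1}+(D_j-1)y_{j-1}+\Os(\tau).
\end{equation}

\emph{The case $\lambda\in\Lambda$.} Put $a_\pm=1/|\lambda_\pm-\lambda|$. By Proposition~\ref{prop:phase1},
\[
m_j=G_j^2\Bigl(\frac{a_+-a_-}2+o(1)\Bigr)>0\quad(j=n_0-1,n_0),\qquad y_{n_0-1}=\sqrt D\,\frac{a_++a_-}2+o(1).
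\]
Since $a_++a_-=2a_+a_-(D^{1/2}+D^{-1/2})$, we get $K_{n_0-1}=a_+a_-+o(1)>2$.

The form has exactly one positive direction. If $m_j>0$, the reverse Cauchy--Schwarz inequality gives $m_jm_{j+1}\le e_j^2y_j^2$, that is, $y_j\ge K_j$. If also $K_j>1/4$, then $m_jm_{j+1}>0$, so $m_{j+1}>0$. Inductively, \eqref{eq:K} gives $K_j\ge K_{j-1}/D_j-\Os(\tau)$. As $D_{n_0}\cdots D_n\le3/2$, we conclude that
\begin{equation}\label{eq:cone}
y_j\ge K_j\ge1,\qquad m_j,m_{j+1}>0\qquad(n_0-1\le j\le n).
\end{equation}
Apply this to the smallest $\lambda\in\Lambda$, which lies in $[-1/10,-1/20]$. For an eigenvalue $\lambda'<-1/10$ we have $\lambda'^2/(\lambda-\lambda')\ge|\lambda'|$. So $m_j>0$ gives $\sigma_j\le F^2\xi_j^2/(F-\lambda)\le20F^2\xi_j^2$. By \eqref{eq:energy},
\begin{equation}\label{eq:xi}
|F\xi_j^2/\rho_j-1|\le30\vartheta^2\qquad(n_0\le j\le n).
\end{equation}
In particular, $F\xi_n^2\le2\tau$. Since $m_j$, $m_{j+1}$ and $y_j$ are positive, $\xi_j$ and $\xi_{j+1}$ have the same sign. We may take it to be positive.

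\emph{The case $\lambda=-L'$.} The form is now positive definite, with norm at most $1/b$. Hence $y_j\le K_j$, and $K_{n_0-1}\le25/b^2+5/b\le1/10$. By \eqref{eq:K}, $K_j\le K_{j-1}/D_j+\Os(\tau)$, so
\begin{equation}\label{eq:far}
y_j\le K_j\le1/5\qquad(n_0-1\le j\le n).
\end{equation}

\medskip\noindent\textbf{Step 3: the components in $\Lambda$ stay small.}
Let $\lambda\in\Lambda$, and let $z_j$ be the coordinate of $x_j$ at $\lambda$. By \eqref{eq:rec}, $z_{j+1}/e_j+z_{j-1}/(e_{j-1}D_j)+\alpha_jz_j=0$. Put
\[
Y_j=\frac{z_{j+1}v_j-z_jv_{j+1}}{e_j},\qquad I_j=[Y_j,Y_j]+\frac{z_jz_{j+1}}{e_j}=\frac{m_jz_{j+1}^2+m_{j+1}z_j^2}{e_j^2}-(2y_j-1)\frac{z_jz_{j+1}}{e_j}.
\]
By \eqref{eq:recM}, $Y_j-Y_{j-1}/D_j=-z_j(J-\lambda)v_j/g_j^2$. Pair this with $Y_j+Y_{j-1}/D_j$. Using \eqref{eq:local} and $z_{j-1},z_j,z_{j+1}=\Os(\tau\sqrt{\rho_*})$, we find
\[
D_j^2I_j=I_{j-1}+(D_j-1)\frac{z_{j-1}z_j}{e_{j-1}}+\Os(\tau^3).
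\]
Completing the square in $I_j$ gives
\begin{equation}\label{eq:Ilow}
I_j\ge(K_j-\tfrac14)\max\bigl(z_j^2/m_j,\ z_{j+1}^2/m_{j+1}\bigr).
\end{equation}
Since $\sqrt{m_jm_{j+1}}\le e_jy_j$ and $K_j\ge1$, it follows that $|z_jz_{j+1}|/e_j\le2I_jy_j/K_j$. With $R=(D_j-1)y_{j-1}/K_{j-1}\ge0$, we therefore have
\[
D_j^2I_j\le(1+R)^2I_{j-1}+\Os(\tau^3),\qquad D_j^2K_j=(1+R+\Os(\tau))K_{j-1}.
\]
Thus $I_j/K_j^2\le(1+\Os(\tau))D_j^2I_{j-1}/K_{j-1}^2+\Os(\tau^3)$. Proposition~\ref{prop:phase1}(b) gives $I_{n_0-1}=\Os(\tau^4)$, so $I_n=\Os(\tau^3)$. Summing \eqref{eq:Ilow} over $\Lambda$ yields $\|x_{n+1}^\Lambda\|^2=\Os(\tau^3\rho_*)\le\tau^2\rho_*$.

\medskip\noindent\textbf{Step 4: the bulk makes the coefficients regular.}
Put $p_j=c_jP_j/S_j\in(0,1)$ and
\[
\chi_j=-\log\bigl(4p_j(1-p_j)\bigr)-2\log\frac{4S_j(L'-S_j)}{L'^2}\ge0 .
\]
Here $0<S_j<L'$ by \eqref{eq:S}. We claim that
\begin{equation}\label{eq:budget}
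\sum_{n_0<j<n}\chi_j\le11 .
\end{equation}
We may assume $n>n_0$. We bound the product of the numbers $\beta_j=g_jg_{j+1}/e_j=P_jg_{j+1}/g_j$ from both sides.

For the lower bound, keep only the bulk part of $r_n$. By \eqref{eq:poly}, Proposition~\ref{prop:phase1}(a) and exactness of the quadrature,
\[
g_n^2\prod_{j=n_0}^{n-1}P_j^2\ge(1-o(1))\,G_{n_0}^2\int\frac{(\lambda-\rho_n)^2\pi_n(\lambda)^2}{(|\lambda|+4)^{2(n_0+1)}}\,d\omega\ge\frac13G_{n_0}^2\,\ell^{\,2(n-n_0)}.
\]
The second inequality uses Jensen's inequality, Fact~\ref{fact:pot} for each root of the monic numerator, and $n_0L^{-1/2}\to0$. Since $g_{n_0}\le2G_{n_0}$,
\begin{equation}\label{eq:low}
\prod_{j=n_0}^{n-1}\beta_j^4\ge\frac1{144}\Bigl(\frac{L-b}4\Bigr)^{4(n-n_0)}.
\end{equation}

For the upper bound, first use $c_j^{-2}\le D_{j+1}$ to get
\begin{equation}\label{eq:up1}
\beta_j^2=P_jQ_{j+1}D_{j+1}\le D_{j+1}^2\,p_j(1-p_{j+1})S_jS_{j+1}.
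\end{equation}
Next take $\lambda=-L'$, and put $X_j=\frac12-y_j$, $X_j'=\frac12-y_{j-1}/D_j$ and $k_j=X_j/(X_j+X_j')$. By \eqref{eq:far}, $X_j\ge3/10$ and $X_{j+1}'\ge X_j/D_{j+1}$. Hence $0<k_j<1$ and
\[
m_jm_{j+1}/e_j^2=K_j-\tfrac14+X_j^2\le D_{j+1}X_jX_{j+1}' .
\]
By \eqref{eq:pair}, $(L'-S_j)m_j/g_j^2=(1+\Os(\tau))(X_j+X_j')$. Therefore
\begin{equation}\label{eq:up2}
\beta_j^2\le(1+\Os(\tau))\,D_{j+1}\,k_j(1-k_{j+1})(L'-S_j)(L'-S_{j+1}).
\end{equation}
Multiply \eqref{eq:up1} and \eqref{eq:up2} over $n_0\le j<n$. Each index $n_0<j<n$ contributes at most $(L'/4)^4e^{-\chi_j}$. The two end indices together contribute at most $16(L'/4)^4$. The factors $(1+\Os(\tau))D_{j+1}^3$ contribute at most $4$. Comparing with \eqref{eq:low},
\[
\sum_{n_0<j<n}\chi_j\le\log(144\cdot64)+4(n-n_0)\log\frac{L+b}{L-b}\le10+\frac{9b(n-n_0)}L\le11 .
\]

\medskip\noindent\textbf{Step 5: the squared angles have a small sum.}
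Let $\delta=1/100$. Split $n_0,\dots,n-1$ into consecutive blocks with $\delta\le\sum t_j\le2\delta$, followed by a remainder with $\sum t_j<\delta$. For a block $\mathcal B=\{j_1,\dots,j_2\}$, put $\chi=\sum_{j_1<j\le j_2}\chi_j$. We claim that
\begin{equation}\label{eq:block}
\sum_{j\in\mathcal B}t_j^2\le\frac{64|\mathcal B|}L+64\delta^2\chi .
\end{equation}
The left side is at most $4\delta^2$, so we may assume $\chi\le1$. Then $S_j\ge L/7$ for $j_1<j\le j_2$. Since $p_j/(1-p_j)=\Delta_{j-1}D_j/\Delta_j$, the last part of \eqref{eq:local} gives
\begin{equation}\label{eq:pt}
p_jt_j=(1+\Os(\tau))(1-p_j)t_{j-1}.
\end{equation}

We first find a short step in $\mathcal B$. By \eqref{eq:Ulow}, $\rho_j$ increases by at most $8\delta\vartheta\rho_*$ along the block. By \eqref{eq:xi}, there is thus $\bar\xi>0$ with $\bar\xi\le\xi_j\le(1+\vartheta)\bar\xi$ for $j_1\le j\le j_2+1$. For these $j$, put $T_j=\sum_{j_1\le i<j}t_i-\frac12\sum_{i\in\mathcal B}t_i$ and consider $\xi_j/\bar\xi+T_j^2/4$. At both ends this is at least $1+\delta^2/16$. Where $|T_j|$ is smallest, it is at most $1+\vartheta+100\vartheta^2$. As $\vartheta$ is small, the minimum is attained at some $j$ with $j_1<j\le j_2$.

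At this $j$, let $V=p_jt_j^2+(1-p_j)t_{j-1}^2$. Minimality and \eqref{eq:pt} give
\[
p_j\xi_{j+1}+(1-p_j)\xi_{j-1}-\xi_j\ge-\bar\xi\,\bigl(V/4+\Os(\tau)\bigr).
\]
Now take the coordinate of \eqref{eq:rec} at $F$ and use $1/c_i\ge1+\frac25t_i^2$:
\[
\frac{(F-\rho_j)\xi_j}{S_j}=\frac{p_j\xi_{j+1}}{c_j}+\frac{(1-p_j)\xi_{j-1}}{c_{j-1}}-\xi_j\ge\bar\xi\Bigl(\frac{3V}{20}-\Os(\tau)\Bigr).
\]
Since $F$ is small and $S_j\ge L/7$, we get $V\le9/L$. Hence $\min_{\mathcal B}t_i\le3/\sqrt L$.

Next we compare the other steps with this one. By \eqref{eq:pt} and $(1-2p_i)^2\le\chi_i$,
\[
|t_i-t_{i-1}|\le(t_i+t_{i-1})\bigl(\sqrt{\chi_i}+\Os(\tau)\bigr).
\]
Let $\bar t=\max_{\mathcal B}t_i$, so that $\sum_{\mathcal B}t_i^2\le2\delta\bar t$. The Cauchy--Schwarz inequality gives $\bar t\le4/\sqrt L+\sqrt{8\delta\bar t\chi}$. So either $\bar t\le8/\sqrt L$ or $\bar t\le32\delta\chi$. In both cases \eqref{eq:block} follows.

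Finally, sum \eqref{eq:block} over the blocks, and add the remainder and the terms $j=n_0-1$ and $j=n$. By \eqref{eq:budget},
\[
\sum_{j=n_0-1}^{n}t_j^2\le\frac{64}{9b}+704\,\delta^2+\delta^2+800\,\vartheta^2\le\frac1{10}.
\]
Together with Steps 1 and 3, this proves $(H_{n+1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Take $L=\gamma\kappa/2$, and let $A^\circ$ be the matrix \eqref{eq:inst}. Its $O(L)$ eigenvalues are simple. The largest is $F$, and the others lie in $[-L,F-\gamma]$. So $A^\circ+LI$ is positive semidefinite, with relative gap at least $\gamma/(L+F)\ge1/\kappa$.

Let $\omega_i$ be the masses of the spectral measure of $x^\circ/\|x^\circ\|$. The two masses that belong to $B$ are at least $1/(2+2\|B\|^2)$, and the core masses are at least $L^{-O(1)}$. The bulk masses are at least $L^{-O(\log L)}$ by Fact~\ref{fact:gauss}. Choose integers $d_i$ with $|d_i-d\omega_i|\le1$ and $\sum_id_i=d$. For large $C$, each $d_i$ is at least $\sqrt d$. Let $A$ have the eigenvalues of $A^\circ+LI$ with multiplicities $d_i$.

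The squared norm of a standard normal vector in the $i$th eigenspace is chi-squared with $d_i$ degrees of freedom. It differs from $d_i$ by more than $\eta d_i/10$ with probability at most $2\exp(-d_i\eta^2/800)$. For large $C$, these probabilities sum to at most $1/d$. Suppose that none of these events occurs.

The iterates lie in the span of the components of $x_0$ in the eigenspaces. Normalizing these components identifies the restriction of $A$ to this span with $A^\circ+LI$, and $x_0$ with an admissible vector. In particular, $\|\Pi x_0\|^2=\Omega(\eta^3)$, so $\|\Pi x_0\|\ge\kappa^{-C}$.

Remove the shift. For $n\le n_0$ we have $\rho_n\le\rho_{n_0}\le\tau$ and $\|\Pi x_n\|\le g_n/(F-\rho_n)=O(\tau^2)$, by Proposition~\ref{prop:phase1} and \eqref{eq:start}. With Proposition~\ref{prop:phase2}, this gives $\rho_n\le\tau<F-\gamma$ and $\|\Pi x_n\|<1/\kappa$ for all $n\le L/(9b)$. The theorem follows with $c=\gamma/(18b)$.
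\end{proof}

\subsection{Proof of Corollary~\ref{cor:block}}
\begin{proof}
Let $Z_i$ be the component of the starting matrix in the $i$th eigenspace. As $d\to\infty$, $Z_i^\top Z_i/d\to\omega_iI_s$ in probability. The polar decompositions of the $Z_i$ identify the run with a run on the fixed matrix $(A^\circ+LI)\otimes I_s$, whose starting subspace converges to $x^\circ\otimes\mathbb R^s$.

For this limiting start, let $x_n$ be the single-vector iterates from $x^\circ/\|x^\circ\|$. By induction and Proposition~\ref{prop:step}, the block iterates span $x_n\otimes\mathbb R^s$. Indeed, each trial space is the single-vector trial space tensored with $\mathbb R^s$. It has full dimension ($2s$ at the first step and $3s$ afterwards), and its largest Ritz value has multiplicity exactly $s$. For the same reasons, the first $c\kappa$ iterates depend continuously on the starting subspace near this one. The inequalities of Theorem~\ref{thm:main} are strict, so they hold in a neighbourhood.
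\end{proof}

\subsection{Proof of Theorem~\ref{thm:restart}}
\begin{proof}
We may assume $\lambda_1=1$. Put $F_n=1-\rho_n$, and consider the run while $F_n>\varepsilon$. An \emph{epoch} is the part of the run between two restarts. Fix an epoch and index it from $0$. Proposition~\ref{prop:step} describes each of its trial steps.

The shortened last step moves to the normalization of $x_n+\Delta_n'u_n$, where $\Delta_n'=t_n'/U_n\le\Delta_n$ and $t_n'\le1/2$ is the tangent of its angle. For the other steps, put $t_n'=t_n$ and $\Delta_n'=\Delta_n$. We have $\ip{x_n}{Au_n}=1$, and evaluating $\rho$ at the full step gives $\ip{u_n}{(A-\rho_n)u_n}=(t_n^2-1)/\Delta_n\ge-1/\Delta_n'$. So every step increases $\rho$ by at least $\Delta_n'/(1+t_n'^2)\ge\Delta_n'/2$.

\emph{Two positive quantities.} Let $\xi_n$ and $\psi_n$ be the coordinates of $x_n$ and $u_n$ along the leading component of the initial vector. Assume $\xi_0>0$; we verify below that this holds in every epoch. By \eqref{eq:U}, $\psi_0=F_0\xi_0/g_0^2$ and
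\[
\xi_{n+1}=c_n(\xi_n+\Delta_n\psi_n),\qquad\psi_{n+1}=\frac{F_{n+1}\xi_{n+1}}{g_{n+1}^2}+\frac{c_n}{D_{n+1}}(\psi_n-t_nU_n\xi_n).
\]
Define $\zeta_0=1$, $\varphi_0=0$ and
\[
\zeta_{n+1}=c_n(\zeta_n-\Delta_n\varphi_n),\qquad\varphi_{n+1}=\frac{c_n}{D_{n+1}}(\varphi_n+t_nU_n\zeta_n).
\]
In the last step, $\xi_{n+1}$ and $\zeta_{n+1}$ use the primed quantities and the corresponding cosine. Let $T_n=\sum_{j<n}t_j'\le1/2$. Since $U_n/D_{n+1}\le U_{n+1}$, induction gives $0\le\varphi_n\le T_nU_n$ and $\zeta_n\ge1-T_n^2/2\ge7/8$, and shows that $\zeta_n$ is nonincreasing.

Put $E_n=\xi_n/\zeta_n$ and $V_n=\zeta_n\psi_n+\xi_n\varphi_n$, with $V_{-1}=0$. Direct substitution gives
\begin{equation}\label{eq:EV}
V_n=\frac{F_n\ze_n^2E_n}{g_n^2}+\frac{V_{n-1}}{D_n},\qquad E_{n+1}-E_n=\frac{\Delta_n'V_n}{\zeta_n(\zeta_n-\Delta_n'\varphi_n)}\ge\frac{\Delta_n'V_n}{\zeta_n^2}.
\end{equation}
Inductively, $V_n>0$ and $E_n$ is increasing. Thus $\xi_n\ge\frac78\xi_0$ and $g_n\ge F_n\xi_n>0$, so the method does not break down. Comparing \eqref{eq:EV} with the recursion for $U_n^2$ gives $V_n\ge F_n\zeta_n^2\xi_0U_n^2$.

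\emph{The number of epochs.} For a complete epoch, let $a=\log(F_0/F_{\rm end})$. Then $\sum_n\Delta_n'/F_n\le2a$ and $\sum_nt_n'=1/2$. By \eqref{eq:EV} and the Cauchy--Schwarz inequality,
\[
\xi_{\rm end}\ge\frac78\,\xi_0\Bigl(1+\sum_n\frac{F_nt_n'^2}{\Delta_n'}\Bigr)\ge\frac78\,\xi_0\Bigl(1+\frac1{8a}\Bigr).
\]
An epoch with $a\le1/4$ therefore multiplies the leading coordinate by at least $21/16$. At most $4\log(1/\varepsilon)$ other epochs are completed before the target is reached, and each multiplies it by at least $7/8$. So every epoch starts with $\xi_0\ge\varepsilon\xi$. As the coordinate never exceeds $1$, there are $O(\log(1/(\varepsilon\xi)))$ epochs.

\emph{The length of an epoch.} Consider a step $n\ge1$ that is not shortened. By \eqref{eq:EV} and \eqref{eq:S},
\[
\Bigl(1-\frac{V_{n-1}}{D_nV_n}\Bigr)\Bigl(\frac{E_{n+1}}{E_n}-1\Bigr)\ge\frac{F_n\Delta_n}{g_n^2}\ge\frac{F_n}{S_n}\ge\varepsilon .
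\]
Both factors are positive, and one of them is at least $\sqrt\varepsilon$. Hence $D_nV_nE_{n+1}\ge(1+\sqrt\varepsilon)V_{n-1}E_n$. We have $V_0E_1\ge\varepsilon\xi_0^2$ and $E_{n+1}\le8/7$, and \eqref{eq:D} gives $D_1\cdots D_n\le e^{3/4}$. Moreover,
\[
V_n\le\sum_{j\le n}\frac{F_j\xi_j}{g_j^2}\le\sum_{j\le n}\frac1{F_j\xi_j}\le\frac{2(n+1)}{\varepsilon\xi_0}.
\]
Therefore $(1+\sqrt\varepsilon)^n\le5(n+1)\varepsilon^{-2}\xi_0^{-3}$, which forces $n=O(\varepsilon^{-1/2}\log(1/(\varepsilon\xi)))$. Multiplying by the number of epochs completes the proof.
\end{proof}

\end{document}
```

Correction: in equation `eq:EV`, `\ze_n^2` should read `\zeta_n^2`.
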